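# On the maximum number of switching generators in polyadic contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switching generator of an $n$-adic formal context is a non-empty intersection of two distinct concepts. Ignatov introduced these sets as the obstruction to a closure operator for triconcepts, and reported $(n+1)^k-n^k$ of them for the power context with $k$ elements in each dimension. We determine how far the base $n+1$ can be raised: the optimal base is $2^n-\Theta(n)$. More precisely, for all sufficiently large $n$ and all $k\ge n^32^{n/2}$, the maximum number of switching generators is $2^{nk}\exp(-\Theta(nk/2^n))$, with absolute implied constants. The upper bound holds for all $n\ge2$ and $k\ge1$. It follows from an inequality for minimal transversals of hypergraphs of bounded rank. The lower bound is a probabilistic construction. Its constant is very large, so the exact base for triadic contexts remains open.

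*Keywords:* Polyadic Formal Concept Analysis, switching generator, minimal transversal, $n$-partite hypergraph

## 1. Introduction

In Formal Concept Analysis (Ganter and Wille, 1999), the maximal rectangles of a binary relation are described by closure operators. The maximal boxes of ternary and $n$-ary relations (Lehmann and Wille, 1995; Voutsadakis, 2002) have no such description in general. Ignatov (2016) traced the failure to *switching generators*, the intersections of two distinct concepts. A monotone operator that fixes both concepts cannot send their intersection to a concept. He proposed to weed these sets out of the set system, which raises the question of how many there can be.

As the worst case, Ignatov took the power context with $k$ elements in each dimension. His Theorems 5 and 6 give the counts $4^k-3^k$ for $n=3$ and $(n+1)^k-n^k$ in general. The obvious upper bound is $(2^n)^k$, the number of all boxes, whether or not they lie in the relation.

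In this paper we show that the truth is very close to the latter bound, and we determine the order of the gap. Let $s_n(k)$ be the largest number of switching generators of an $n$-adic context with $k$ elements in each dimension. We prove that, for an absolute constant $C$,

$$\exp\Big(-C\,\frac{nk}{2^n}\Big)\ \le\ \frac{s_n(k)}{2^{nk}}\ \le\ \exp\Big(-\frac1{20}\,\frac{nk}{2^n}\Big).$$

The upper bound holds for all $n\ge2$ and $k\ge1$. The lower bound holds for sufficiently large $n$ and $k\ge n^32^{n/2}$. Hence $\lim_{k\to\infty}s_n(k)^{1/k}=2^n-\Theta(n)$.

We also obtain a threshold, in the range $n=o(k^{1/6})$. When the arity exceeds $\log_2k+\log_2\log_2k$ by an amount tending to infinity, there are contexts in which *almost every box* is a switching generator. When it falls short by such an amount, the proportion tends to zero in every context.

Section 2 fixes the terminology and translates the problem into the language of transversals. Section 3 proves the upper bound. Section 4 gives the construction and the resulting two-sided estimates. Earlier work and the origins of our methods are discussed in Section 5, and open questions in Section 6.

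## 2. Polyadic contexts and switching generators

### 2.1. Concepts and their intersections

Throughout, $n\ge2$, and all constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

An *$n$-context of side $k$* is a tuple $\mathbb K=(K_1,\dots,K_n,I)$, where the $K_i$ are disjoint sets of size $k$ and $I\subseteq K_1\times\dots\times K_n$. Put $E=K_1\sqcup\dots\sqcup K_n$.

A *box* is a tuple $(A_1,\dots,A_n)$ with $A_i\subseteq K_i$. We identify it with the set $A_1\sqcup\dots\sqcup A_n\subseteq E$, so there are $2^{nk}$ boxes. A box is *proper* if all $A_i$ are non-empty. It is an *$n$-set* if $A_1\times\dots\times A_n\subseteq I$. A *concept* is an inclusion-maximal $n$-set. Any $n-1$ components of a concept determine the remaining one, so there are at most $2^{(n-1)k}$ concepts.

**Definition 1** (Ignatov, 2016). A *(maximal) switching generator* of $\mathbb K$ is a non-empty set $c_1\cap c_2$, where $c_1\ne c_2$ are concepts of $\mathbb K$.

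One may also read "non-empty" as "proper". Our theorems hold under both readings: the upper bound counts all intersections of two concepts, and the construction produces proper boxes.

### 2.2. Concepts as minimal transversals

All hypergraphs are finite and have non-empty edges. A *transversal* is a set of vertices meeting every edge. Given a transversal $T$, an edge $e$ is *private* for $v\in T$ if $e\cap T=\{v\}$. A transversal is minimal iff each of its vertices has a private edge. A vertex with a private edge belongs to every transversal contained in $T$.

The *hole hypergraph* of $\mathbb K$ has vertex set $E$ and an edge $\{x_1,\dots,x_n\}$ for each tuple $(x_1,\dots,x_n)\notin I$. A box is an $n$-set iff its complement is a transversal of this hypergraph. Thus concepts are complements of minimal transversals, and intersections of two concepts are complements of unions of two minimal transversals.

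**Example 1.** In the power context, with $\ne$ read as "not all equal", the hole hypergraph consists of $k$ disjoint edges. A union of two minimal transversals takes one or two vertices from each edge. So there are $\binom{n+1}2^k-n^k$ intersections of distinct concepts. For $n\ge3$ this already exceeds the figure of Ignatov (2016), which counts the $n$-tuples of pairwise disjoint subsets that do not cover $\{1,\dots,k\}$. Both bases are polynomial in $n$.

The minimal transversals of a disjoint union of hypergraphs are the unions of minimal transversals of the parts. Applying this to hole hypergraphs gives

$$s_n(k+k')\ge s_n(k)\,s_n(k'). \tag{1}$$

By Example 1, $s_n(k)>0$ for large $k$. Fekete's lemma therefore shows that the limit $\gamma_n=\lim_{k\to\infty}s_n(k)^{1/k}$ exists.

It will be convenient to allow edges with fewer than $n$ vertices. We regard $K_1,\dots,K_n$ as colour classes and call a set *rainbow* if its vertices have distinct colours.

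**Lemma 1.** *Let $\mathcal H$ be a hypergraph on $E$ with rainbow edges. Let $\mathbb K(\mathcal H)$ be the context whose relation consists of the tuples containing no edge of $\mathcal H$. Suppose that $U=T_1\cup T_2$, where $T_1,T_2$ are minimal transversals of $\mathcal H$, and that no $K_i$ is a subset of $U$. Then $E\setminus U$ is a proper box. It is a concept of $\mathbb K(\mathcal H)$ if $T_1=T_2$, and a switching generator otherwise.*

**Proof.** Every hole contains an edge of $\mathcal H$, so a transversal of $\mathcal H$ meets every hole. Conversely, suppose that $T\subseteq U$ misses an edge of $\mathcal H$. Add to this edge one vertex outside $U$ of each absent colour. The result is a hole missed by $T$.

Thus the two hypergraphs have the same transversals inside $U$, and hence the same minimal transversals inside $U$. The assertions follow. $\square$

**Example 2.** Let $1\le r\le n/2$. Take $k-1$ disjoint rainbow sets of size $n$, and let $\mathcal H$ consist of all their subsets of size $n-r+1$. A minimal transversal takes $r$ vertices from each of the $k-1$ sets. A union of two can take any subset of size between $r$ and $2r$ from each. By Lemma 1,

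$$\gamma_n\ge\sum_{j=r}^{2r}\binom nj .$$

In particular, $\gamma_3\ge6$, $\gamma_4\ge11$, $\gamma_5\ge25$ and $\gamma_6\ge50$. However, for every choice of $r$ this sum falls short of $2^n$ by an amount exponential in $n$.

## 3. Upper bound on the number of switching generators

Counting $n$-sets does not give a useful bound, since a context with one hole has $(1-2^{-n})2^{nk}$ of them. We show instead that few sets contain a *large* minimal transversal.

**Theorem 1.** *Let $\mathcal H$ be a hypergraph on $N$ vertices whose edges have size at most $n$. For each transversal $U$, choose any minimal transversal $T(U)\subseteq U$. Then*

$$\sum_{U\text{ a transversal}}\big(1+2^{-n-1}\big)^{|T(U)|}\le 2^N .$$

**Proof.** Fix a linear order on the edges. We encode the pairs $(U,J)$, where $U$ is a transversal and $J\subseteq T=T(U)$.

*Covering $J$ by edges.* Put $X_0=\emptyset$. Given $X_{i-1}$, let $e_i$ be the first edge $e$ such that

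$$e\cap T\subseteq J\setminus X_{i-1}, \tag{2}$$

and put $X_i=X_{i-1}\cup e_i$. Stop when no edge satisfies (2). Since $T$ is a transversal, each step covers a new element of $J$. So the process stops after $\ell\le|J|$ steps. Write $X=X_\ell$.

By (2), $X\cap T\subseteq J$. If some $v\in J$ were outside $X$, a private edge of $v$ would allow another step. Hence

$$X\cap T=J. \tag{3}$$

Let $R$ be the set of vertices lying in at least two of $e_1,\dots,e_\ell$. By (2), $R\cap J=\emptyset$. Moreover,

$$|X|+|R|\le\sum_{i=1}^{\ell}|e_i|\le n|J|. \tag{4}$$

Call a vertex set $Y$ *compatible* with $(U,J)$ if $J\subseteq Y$ and $Y\cap R=\emptyset$. There are $2^{N-|J|-|R|}$ such sets.

*Recovering $X$.* For arbitrary vertex sets $W$ and $Y$, put $\Phi_0=\emptyset$. Obtain $\Phi_i$ by adding to $\Phi_{i-1}$ the first edge disjoint from $W\cup(Y\cap\Phi_{i-1})$. If there is no such edge, put $\Phi_i=\Phi_{i-1}$. Let $\Phi(W,Y)=\bigcup_i\Phi_i$.

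We claim that $\Phi(U\setminus X,Y)=X$ whenever $Y$ is compatible with $(U,J)$. Suppose that $\Phi_{i-1}=X_{i-1}$, and let $e$ be an edge disjoint from $(U\setminus X)\cup(Y\cap X_{i-1})$. Then $e\cap T\subseteq X\cap T=J$, and $e$ misses $J\cap X_{i-1}$. So $e$ satisfies (2).

If $i\le\ell$, the edge $e_i$ is itself disjoint from $(U\setminus X)\cup(Y\cap X_{i-1})$, because $e_i\subseteq X$ and $e_i\cap X_{i-1}\subseteq R$. It is therefore the first such edge, and $\Phi_i=X_i$. If $i=\ell+1$, there is no such edge. This proves the claim.

*Counting.* Give each triple $(U,J,Y)$ with $Y$ compatible the weight $2^{-|X|}$, and group the triples by the pair $(W,Y)=(U\setminus X,Y)$. Within a group, $X=\Phi(W,Y)$ is fixed. A triple in the group is determined by $U\cap X$, since this gives $U$, and (3) then gives $J$.

So each of the at most $4^N$ groups has total weight at most $1$. It follows that

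$$\sum_{(U,J)}2^{N-|J|-|R|-|X|}\le4^N .$$

By (4), $\sum_{(U,J)}2^{-(n+1)|J|}\le2^N$. Summing over $J\subseteq T(U)$ for each $U$ completes the proof. $\square$

The hypergraph with a single edge of size $n$ shows that $2^{-n-1}$ cannot be replaced by anything larger than $1/(2^n-1)$.

**Theorem 2.** *For all $n\ge2$ and $k\ge1$,*

$$s_n(k)\le2^{nk}\exp\Big(-\frac{nk}{20\cdot2^n}\Big).$$

**Proof.** Put $N=nk$, $\lambda=2^{-n-1}$ and $\alpha=\sqrt{1+\lambda}$. For a context of side $k$, let $\mathcal U$ be the family of unions of two minimal transversals of its hole hypergraph. For $U\in\mathcal U$, choose $T(U)$ to be the larger of two such transversals, so that $|T(U)|\ge|U|/2$.

Theorem 1 gives $\sum_{U\in\mathcal U}\alpha^{|U|}\le2^N$. By the Cauchy–Schwarz inequality,

$$|\mathcal U|^2\le\sum_{U\in\mathcal U}\alpha^{|U|}\sum_{U\subseteq E}\alpha^{-|U|}\le4^N\Big(\frac{1+\alpha^{-1}}2\Big)^N .$$

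Since $\lambda\le1/8$, we have $\alpha^{-1}\le1-\lambda/2+3\lambda^2/8\le1-2\lambda/5$. Hence $|\mathcal U|\le2^N(1-\lambda/5)^{N/2}\le2^Ne^{-\lambda N/10}$. $\square$

## 4. Contexts with many switching generators

We split $E$ into two halves $P$ and $Q$ and cover a random set $U$ by two minimal transversals. The first consists of $U\cap P$ and some auxiliary vertices from $U\cap Q$. The second is obtained by exchanging $P$ and $Q$.

Each edge will contain a *tail* of $n-O(1)$ vertices, and there will be only $O(nk)$ tails. So $U$ misses some tail with probability $O(nk2^{-n})$, which is the loss allowed by Theorem 2. The difficulty is that these tails must overlap heavily, while the auxiliary vertices have to meet some tails and avoid others. We deal with this first.

### 4.1. Meeting some tails and avoiding others

A *2-CNF* is a set of clauses, each consisting of one literal or of two literals on distinct variables. We need the following form of the bicycle lemma of Chvátal and Reed (1992).

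**Lemma 2.** *For every unsatisfiable 2-CNF there are literals $w_1,\dots,w_s$ on distinct variables, with $s\ge1$, and distinct clauses $\kappa_0,\dots,\kappa_s$ of the formula such that:*

1. *$\kappa_j=\{\bar w_j,w_{j+1}\}$ for $1\le j<s$;*
2. *$w_1\in\kappa_0$ and $\bar w_s\in\kappa_s$;*
3. *$\kappa_0$ and $\kappa_s$ involve only the variables of $w_1,\dots,w_s$.*

**Proof.** Pass to a minimal unsatisfiable subformula $F$. Each of its variables occurs with both signs. Take a longest sequence $w_1,\dots,w_s$ of literals on distinct variables of $F$ such that $\kappa_j=\{\bar w_j,w_{j+1}\}\in F$ for all $j<s$.

Choose clauses $\kappa_0\ni w_1$ and $\kappa_s\ni\bar w_s$ of $F$. They satisfy condition 3, since otherwise the sequence could be extended. They differ from $\kappa_1,\dots,\kappa_{s-1}$, which contain neither $w_1$ nor $\bar w_s$. So we are done unless $\kappa_0=\kappa_s=\{\bar w_s,w_1\}$.

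In that case $\kappa_1,\dots,\kappa_s$ form a cycle, which is satisfied by making every $w_j$ true. The rest of $F$ is satisfiable by minimality. Hence some further clause $\kappa$ contains a variable of the cycle. After rotating the sequence, we may assume that $w_1\in\kappa$ or $\bar w_s\in\kappa$. The rotated sequence is still a longest one, so $\kappa$ involves no new variable. Use $\kappa$ at one end and $\{\bar w_s,w_1\}$ at the other. $\square$

We call such a configuration a *bicycle*. Fix $\delta=10^{-12}$.

**Definition 2.** Let $M\ge1$ and $L\ge2$. Take a set $\Sigma$ of $M$ *slots*, and disjoint *pools* $B_{a,i}$ for $a\in\{1,2\}$ and $1\le i\le L$, of sizes

$$|B_{a,i}|=q_i=\Big\lceil\frac M{16i^2}\Big\rceil .$$

The vertices of $B_{a,i}$ have *depth* $i$. Each slot $\sigma$ has two *random tails* $t_{\sigma,1}$ and $t_{\sigma,2}$. The tail $t_{\sigma,a}$ consists of one uniformly random vertex from each of $B_{a,1},\dots,B_{a,L}$. All choices are independent.

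**Lemma 3.** *Fix a set $U$ with $|B_{a,i}\setminus U|\le(1/2+1/L)q_i$ for all $a$ and $i$. Fix $\mathcal N\subseteq\Sigma$ with $|\mathcal N|\le\delta M$. With probability $1-O(M2^{-L}+L^4/M)$, there is a set $Z\subseteq U$ of pool vertices that meets both tails of every slot in $\mathcal N$ and misses at least one tail of every other slot.*

**Proof.** The probability that a given tail lies outside $U$ at $j$ specified depths is at most

$$(1/2+1/L)^j\le e^22^{-j}\le9\cdot2^{-j}. \tag{5}$$

In particular, all tails meet $U$, except with probability at most $18M2^{-L}$.

*The formula.* Introduce a variable $x_z$ for each pool vertex $z$ and a variable $y_\sigma$ for each slot $\sigma$. Let $F$ have two kinds of clauses.

- Each tail of a slot in $\mathcal N$ gives the clause $\{x_z,x_{z'}\}$, where $z,z'$ are its two vertices of least depth in $U$. If it has just one vertex $z$ in $U$, it gives $\{x_z\}$. If it misses $U$, it gives no clause.
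- Each slot $\sigma\notin\mathcal N$ gives the clauses $\{\bar x_z,y_\sigma\}$ for $z\in t_{\sigma,1}$ and $\{\bar x_z,\bar y_\sigma\}$ for $z\in t_{\sigma,2}$.

Suppose that all tails meet $U$ and that $F$ has a satisfying assignment. Then $Z=\{z\in U: x_z\text{ is true}\}$ is as required. Indeed, it meets all tails of slots in $\mathcal N$. For $\sigma\notin\mathcal N$, it misses $t_{\sigma,1}$ if $y_\sigma$ is false, and $t_{\sigma,2}$ if $y_\sigma$ is true. By Lemma 2, it remains to bound the probability that $F$ contains a bicycle.

*Probabilities of clauses.* Put $\beta=3\sqrt{M2^{-L}}$. For $z$ of depth $i$ and $\sigma\in\Sigma$, define

$$\omega(x_z)=\frac{6\sqrt{\delta M}\,2^{-i/2}}{q_i},\qquad \omega(\bar x_z)=\frac{4\sqrt M}{q_i},\qquad \omega(y_\sigma)=\omega(\bar y_\sigma)=\frac1{4\sqrt M}.$$

Give a clause $\{u,w\}$ the weight $\omega(u)\omega(w)$, and a clause $\{w\}$ the weight $\beta\,\omega(w)$. We claim that any distinct clauses all belong to $F$ with probability at most the product of their weights.

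Let $z,z'$ have depths $i<j$. At most $\delta M$ tails can give the clause $\{x_z,x_{z'}\}$. By (5), the expected number that do so is at most

$$\delta M\cdot\frac{9\cdot2^{-(j-2)}}{q_iq_j}\le\omega(x_z)\,\omega(x_{z'}).$$

Similarly, the expected number of tails giving $\{x_z\}$ is at most

$$\delta M\cdot\frac{9\cdot2^{-(L-1)}}{q_i}\le\beta\,\omega(x_z).$$

Distinct clauses of the first kind must come from distinct tails, which are independent. A union bound over the choice of these tails proves the claim for such clauses.

A clause of the second kind prescribes the vertex of one tail at one depth $i$. This has probability $1/q_i$, which is the weight of the clause. Distinct clauses of this kind either concern independent choices or are incompatible. They are also independent of the clauses of the first kind, which concern other slots. No other clauses occur in $F$, so the claim follows.

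*Counting bicycles.* Since $M/q_i\le16i^2$, every literal has weight at most $64L^2/\sqrt M$. As $\sum_{i\ge1}i^22^{-i/2}<49$, summing over all literals gives

$$\sum_w\omega(w)\,\omega(\bar w)=\frac18+96\sqrt\delta\sum_{i=1}^L\frac M{q_i}2^{-i/2}\le\frac18+1536\cdot49\sqrt\delta<\frac14 .$$

Fix $w_1,\dots,w_s$. Each end clause of a bicycle on this sequence is either a unit clause or has one of at most $2s$ possible second literals. By the claim, $F$ contains such a bicycle with probability at most

$$\Big(\beta+\frac{128sL^2}{\sqrt M}\Big)^2\prod_{j=1}^s\omega(w_j)\,\omega(\bar w_j).$$

Summing over all sequences, the probability of a bicycle is at most

$$\sum_{s\ge1}4^{-s}\Big(\beta+\frac{128sL^2}{\sqrt M}\Big)^2=O\Big(M2^{-L}+\frac{L^4}M\Big).\qquad\square$$

### 4.2. Covering one half of a random set

Fix the constants

$$h=51,\qquad m=8h+1,\qquad b=\binom m2=4mh,\qquad n_1=b+mh .$$

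They satisfy $m2^{-h}\le\delta/4$.

**Lemma 4.** *Let $n\ge n_1+2$ and $M\ge8n$. Let $A$ and $B$ be disjoint sets with $|A|=M$ and $|B|\ge M-1$. There are a colouring of $A\cup B$ with $n$ colours and a hypergraph $\mathcal G$ on $A\cup B$ with rainbow edges such that, with probability $1-O(M2^{-n}+n^5/M)$, a uniformly random $U\subseteq A\cup B$ has both of the following properties.*

*(a) The set $U\cap B$ is a transversal of $\mathcal G$.*

*(b) For some $Z\subseteq U\cap B$, the set $(U\cap A)\cup Z$ is a transversal of $\mathcal G$ in which every vertex of $U\cap A$ has a private edge.*

**Proof.** *Construction.* Partition $A$ into $\lceil M/b\rceil\le2M/b$ *blocks* of size at most $b$. The slots are the $M$ pairs $(D,r)$, where $D$ is a block and $1\le r\le|D|$. Put $L=n-n_1$.

Inside $B$, reserve the pools of Definition 2 and, for each block, $m$ *groups* of $h$ vertices. All these sets are to be disjoint. There is enough room, since their total size is at most

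$$\Big(\frac{\pi^2}{48}M+2L\Big)+\frac b4\Big\lceil\frac Mb\Big\rceil\le\frac M2+3n\le M-1 .$$

Assign to the slots $(D,r)$ of a block $D$ distinct pairs of groups of $D$. This is possible because $|D|\le\binom m2$. The union of the pair is the *head* $H_{D,r}$. Put also $H_{D,0}=\emptyset$. Choose the tails at random as in Definition 2. The edges of $\mathcal G$ are the sets

$$S\cup H_{D,r}\cup t_{(D,r),a},\qquad S\subseteq D,\quad|S|=|D|-r+1,\quad a\in\{1,2\}, \tag{6}$$

over all slots $(D,r)$.

Colour each block injectively with colours from $\{1,\dots,b\}$. Colour the union of its groups injectively with $b+1,\dots,n_1$. Give the pool vertices of depth $i$ the colour $n_1+i$, and colour unused vertices arbitrarily. Every edge is then rainbow.

*Typical sets.* Choose $U$ independently of the tails. Property (a) holds if $U$ meets all $2M$ tails. This fails with probability at most $2M2^{-L}$.

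By Chebyshev's inequality, the condition $|B_{a,i}\setminus U|\le(1/2+1/L)q_i$ fails for a given pool with probability at most $L^2/(4q_i)\le4L^4/M$. So it holds for all pools, except with probability at most $8L^5/M$.

Call a block *bad* if $U$ misses one of its groups. Blocks are bad independently, each with probability at most $\delta/4$. The mean and the variance of the number of bad blocks are therefore at most $\delta M/(2b)$. Hence there are at most $\delta M/b$ bad blocks, except with probability at most $2b/(\delta M)$.

Condition on a set $U$ that satisfies the pool conditions and has at most $\delta M/b$ bad blocks. Put $r_D=|U\cap D|$ and

$$\mathcal N=\{(D,r): D\text{ is bad and }r>r_D\}.$$

Then $|\mathcal N|\le\delta M$. Except with probability $O(M2^{-L}+L^4/M)$ over the tails, Lemma 3 supplies a set of pool vertices. Form $Z$ by adding to it, for every block $D$, all vertices of $U$ that lie in groups of $D$ but outside $H_{D,r_D}$.

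*Verification of (b).* Consider an edge of the form (6).

- If $r\le r_D$, then $|S|>|D\setminus U|$, so $S$ meets $U\cap A$.
- If $r>r_D$ and $D$ is not bad, then $H_{D,r}$ contains a group disjoint from $H_{D,r_D}$. This group meets $U$, and hence meets $Z$.
- If $r>r_D$ and $D$ is bad, then $(D,r)\in\mathcal N$, so the tail meets $Z$.

Thus $(U\cap A)\cup Z$ is a transversal.

Now let $v\in U\cap D$. The slot $(D,r_D)$ is not in $\mathcal N$, so one of its tails, say $t$, misses $Z$. Its head misses $Z$ by construction. Therefore

$$(D\setminus U)\cup\{v\}\cup H_{D,r_D}\cup t$$

is an edge of the form (6), and it is private for $v$.

Since $n-L=n_1$ is an absolute constant, the total probability of failure over $U$ and the tails is $O(M2^{-n}+n^5/M)$. By averaging, some fixed choice of tails achieves this bound. $\square$

### 4.3. The number of switching generators

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. For all $n\ge2$ and $k\ge1$, some $n$-context of side $k$ has at least*

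$$2^{nk}\Big(1-C_1\Big(\frac{nk}{2^n}+\frac{n^6}k\Big)\Big)$$

*switching generators that are proper boxes.*

**Proof.** If $n<n_1+2$ or $k<16n$, the bound is vacuous for a large enough $C_1$. Assume otherwise. Split $E=P\sqcup Q$ so that $P$ has $\lceil k/2\rceil$ vertices of each colour and $Q$ has $\lfloor k/2\rfloor$.

Apply Lemma 4 with $|A|=\lceil k/2\rceil$ and $|B|=\lfloor k/2\rfloor$. Take $n$ disjoint copies of the resulting hypergraph, and shift their colourings by $0,1,\dots,n-1$ modulo $n$. Each original vertex now appears once in each colour. We can therefore identify the union of the copies of $A$ with $P$, and the union of the copies of $B$ with $Q$, preserving colours. This gives a hypergraph $\mathcal H_P$ on $E$ with rainbow edges.

Construct $\mathcal H_Q$ in the same way with $P$ and $Q$ exchanged, and put $\mathcal H=\mathcal H_P\cup\mathcal H_Q$.

Let $U\subseteq E$ be uniformly random. By a union bound, (a) and (b) hold in all $2n$ copies, except with probability $O(nk2^{-n}+n^6/k)$. Suppose that they do.

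By (b), there is $Z\subseteq U\cap Q$ such that $(U\cap P)\cup Z$ is a transversal of $\mathcal H_P$ with a private edge for every vertex of $U\cap P$. By (a) for the copies in $\mathcal H_Q$, the set $U\cap P$ meets every edge of $\mathcal H_Q$. So $(U\cap P)\cup Z$ is a transversal of $\mathcal H$.

Let $T_1$ be a minimal transversal of $\mathcal H$ inside it. The private edges force $U\cap P\subseteq T_1\subseteq U$. Symmetrically, there is a minimal transversal $T_2$ with $U\cap Q\subseteq T_2\subseteq U$. Hence $U=T_1\cup T_2$.

The probability that some $K_i$ is a subset of $U$ is at most $n2^{-k}$. The probability that $E\setminus U$ is a concept of $\mathbb K(\mathcal H)$ is at most $2^{-k}$, since there are at most $2^{(n-1)k}$ concepts. Both are $O(n^6/k)$. In all remaining cases, Lemma 1 shows that $E\setminus U$ is a proper box and a switching generator of $\mathbb K(\mathcal H)$. $\square$

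**Theorem 4.** *There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$ and $k\ge n^32^{n/2}$,*

$$2^{nk}\exp\Big(-C\,\frac{nk}{2^n}\Big)\le s_n(k)\le2^{nk}\exp\Big(-\frac1{20}\,\frac{nk}{2^n}\Big).$$

**Proof.** The upper bound is Theorem 2. For the lower bound, put $k_0=\lfloor2^n/(8C_1n)\rfloor$. Choose $n_0$ so that $k_0\ge n^32^{n/2}$ for all $n\ge n_0$.

Suppose first that $n^32^{n/2}\le k\le2k_0$. Then $n^6/k\le k2^{-n}$. Theorem 3 gives $s_n(k)\ge2^{nk}(1-x)$, where $x=2C_1nk2^{-n}\le1/2$. Since $1-x\ge e^{-2x}$, the bound holds with $C=4C_1$.

Any larger $k$ is a sum of integers from $[k_0,2k_0]$, and (1) gives the same bound. $\square$

**Corollary 1.** *There is an absolute constant $C'$ such that, for every $n\ge2$,*

$$2^n-C'n\le\gamma_n\le2^n-\frac n{21}.$$

**Proof.** Theorem 2 gives $\gamma_n\le2^ne^{-x}$ with $x=n/(20\cdot2^n)\le1/40$. In this range $e^{-x}\le1-20x/21$.

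For $n\ge n_0$, Theorem 4 gives $\gamma_n\ge2^n\exp(-Cn2^{-n})\ge2^n-Cn$. Enlarging the constant covers the finitely many smaller $n$. $\square$

**Corollary 2.** *Let $k\to\infty$, and let $n=n(k)\ge2$ satisfy $n=o(k^{1/6})$. Put $d=n-\log_2k-\log_2\log_2k$. Then $s_n(k)/2^{nk}$ tends to $1$ if $d\to+\infty$, and to $0$ if $d\to-\infty$.*

**Proof.** The quantity $nk/2^n$ decreases in $n$ for $n\ge2$, and it equals $(1+o(1))2^{-d}$ when $d$ is bounded. Hence it tends to $0$ if $d\to+\infty$, and to infinity if $d\to-\infty$. Apply Theorem 3 in the first case and Theorem 2 in the second. $\square$

## 5. Related work

Switching generators were defined and first counted by Ignatov (2016). We know of no later published estimate of their maximum number. Extremal work on polyadic contexts has concentrated on the concepts themselves. Bazin et al. (2018) used minimal transversals to show that the maximum number of triconcepts in a context of side $k$ has exponential base between about $3.359$ and $3.384$. Bazin et al. (2022) discuss higher arities. The disjoint union behind (1) appears in both papers. In extremal set theory, distinct pairwise intersections have been counted for intersecting and cross-intersecting families (Frankl et al., 2021; Frankl and Wang, 2023).

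The proof of Theorem 1 belongs to the family of encoding arguments that goes back to Razborov's (1995) proof of the switching lemma. The closest is that of Lovett et al. (2019). They show that a DNF of width $w$ has, in expectation, at most $(4/p)^w$ useful terms after each variable is fixed at random with probability $p$. Our encoding for $|J|=1$ is a monotone version of theirs.

Segerlind et al. (2004) and Razborov (2015) proved related tail bounds for decision-tree depth under mild restrictions, the latter at scale $2^{O(w)}$. Corollary 1 requires an exponential moment at scale $2^n$, up to an absolute constant factor. The auxiliary set $Y$ in the proof of Theorem 1 provides this precision.

In Lemma 4, a head records the size of $U\cap D$, so that nested subsets of a block extend to incomparable sets. This is the idea of Berger's (1961) codes. The first-moment count of bicycles in Lemma 3 follows Chvátal and Reed (1992), with weights added to handle pools of different sizes.

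## 6. Conclusion

The base $n+1$ in the count of switching generators can be raised to $2^n-\Theta(n)$ and no further. For weeding, this makes the power context unrepresentative. When $n\ge3$ and $k\to\infty$, its switching generators form a vanishing share of its $(2^n-1)^k$ $n$-sets. In the contexts of Theorem 3 with $nk=o(2^n)$ and $n^6=o(k)$, weeding deletes almost every box.

Two questions remain. The first is whether $(2^n-\gamma_n)/n$ converges. We made no attempt to optimise the constant in the lower bound, which contains the factor $2^{n_1}$ with $n_1>10^5$.

The second is the exact value of $\gamma_n$ for small $n\ge3$, where Theorem 3 gives nothing. For triadic contexts, Example 1 and Corollary 1 leave the range $6\le\gamma_3\le8-1/7$.
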